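# A Stability Trichotomy for Misspecified Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference after a contextual bandit experiment often assumes that the sampling policy stabilizes. Guo and Xu showed numerically that LinUCB may not do so when its linear model is wrong, and proved stability for softmax allocation at a temperature that is large relative to the environment. We determine which algorithms stabilize when the environment is unrestricted.

To every weighted least-squares bandit with Lipschitz allocation and weights and a probability floor, we attach an integer κ that depends on the algorithm alone. If κ = 0, the estimates always have a deterministic limit. If κ = 1, they converge in almost every environment, but the limit can be random. If κ ≥ 2, they can emulate any smooth dynamical system. Among rules that treat three or more arms symmetrically, only exact inverse-probability weighting avoids the last case.

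For clipped LinUCB, Thompson sampling and ε-greedy, we prove an exact result. For every smooth flow on a compact manifold, there is an i.i.d. environment with arbitrarily small misspecification in which the estimates almost surely track an orbit of that flow forever.

## 1 Introduction

Contextual bandits assign treatments in digital health trials, recommender systems and field experiments. A typical algorithm fits a linear reward model for each arm and converts the fitted values into sampling probabilities. The model is rarely correct. When it is wrong, the fitted coefficients depend on where each arm has been sampled, and the sampling depends in turn on the coefficients.

Guo and Xu [10] identified this feedback as an obstacle to post-experiment analysis. Their inverse-probability-weighted Z-estimator is asymptotically normal when the policy settles to a deterministic limit. In their simulations, clipped LinUCB can instead have several limits or oscillate. They prove that ridge regression with a smooth allocation is stable above a temperature threshold. That threshold depends on the environment, and a high temperature pushes the policy toward uniform randomization.

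This leaves open the question facing the designer of an experiment: **which algorithms stabilize however the model is wrong, and what can the others do?** We answer it for arm-wise least-squares algorithms with a fixed probability floor. The answer is decided by how the regression weights the data. Neither smoothness nor any fixed temperature is enough.

### 1.1 Our Contributions

- **A classification.** Theorem 3.3 sorts all rules with Lipschitz allocation and weights, for any number of arms, into three types. It gives a necessary and sufficient condition for the stability hypothesis of [10] to hold in every environment.
- **Consequences for design.** Among symmetric rules, inverse-probability weighting is the only one that is always stable. With two arms, balancing weights still give convergence, to a possibly random limit. Every other symmetric rule is dynamically universal, including ridge regression with softmax at any temperature.
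- **Exact universality of standard algorithms.** Theorem 4.2 shows that LinUCB, Thompson sampling and ε-greedy can follow any prescribed flow with probability one. Their limit set can be a circle, a torus, or a minimal set of positive entropy, even though their design matrices converge.

### 1.2 Related work

Stability conditions for adaptive inference go back to Lai and Wei [12]. Recent versions appear in [10, 24], and [29] connects them to replicability. The methods of [13, 14] modify the estimator to accommodate unstable policies. We study when stability holds.

Known sufficient conditions under misspecification are mainly of two kinds. One is a small Lipschitz constant, as in [10, Proposition 4.4] and earlier in reinforcement learning [22]. The other is inverse-probability weighting inside the algorithm [4, 6], [10, Proposition A.2]. Part (i) of Theorem 3.3 is a small extension of the second kind. The classification and its converse statements are, to our knowledge, new.

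Particular failures of convergence are known in other models. Nyarko [20] gave a misspecified Bayesian learner that cycles. Esponda, Pouzo and Yamamoto [7] and Li and Oikonomou [17] gave examples in which even action frequencies diverge. Gopalan and Thoppe [8] explain chattering in ε-greedy Q-learning. Dai, Chen and Qian [5] classify Thompson sampling with two arms and two candidate models. These works do not characterize the regression algorithms that converge in all environments.

Universality theorems exist for competing species [25], potential wells [28] and replicator dynamics [1]. As in [28], we use the classical cotangent lift. Our Lyapunov, attainability and shadowing arguments adapt ideas surveyed by Benaïm [2]. The avoidance of saddles follows ideas of [3, 21], and the use of the Łojasiewicz inequality follows [27].

**Section layout.** Section 2 defines the algorithms, Section 3 classifies them, and Section 4 treats LinUCB and its relatives. Appendices A–C contain the proofs. Appendix D states the external results that we use.

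## 2 Problem Setup

There are $K\ge2$ arms. An *environment* is a dimension $d$ and a law for $(X,Y(1),\dots,Y(K))$ such that $X\in\mathbb R^d$ is bounded, $\mathbb E XX^\top\succ0$ and $\mathbb EY(a)^2<\infty$. The mean rewards $\mu_a(x)=\mathbb E[Y(a)\mid X=x]$ are otherwise arbitrary. Each round uses an independent draw from this law.

- **Context:** the agent sees $X_t$.
- **Action selection:** using fresh randomness, it draws $A_t$ from $\pi_t(\cdot\mid X_t)$. The policy $\pi_t$ is determined by the history $\mathcal H_{t-1}$ and satisfies $\pi_t\ge\pi_{\min}>0$.
- **Outcome:** it sees $Y_t=Y_t(A_t)$.

An environment is *finite* if $X$ takes finitely many values and the reward noise is independent standard Gaussian. Nearby finite environments are obtained by perturbing the support points, their probabilities and the mean rewards.

A property holds in *almost every environment* if, starting from any environment, it holds after replacing each $Y(a)$ by $Y(a)+X^\top b_a$, for Lebesgue-almost every $(b_a)\in\mathbb R^{Kd}$.

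**Definition 2.1 (Stability).** The policy is *stable* if $\mathbb E|\pi_t(a\mid X_t)-\bar\pi(a\mid X_t)|\to0$ for all $a$ and some deterministic $\bar\pi$.

Under the floor, this is the scaled inverse-propensity convergence of [10, Definition 3.1] at its natural scale $r_{a,t}\equiv1$. Convergence of policies along a sample path will mean convergence in $L^1$ of the context law.

### 2.1 Least-Squares Rules

**Definition 2.2.** A *rule* consists of a penalty $\lambda>0$, a Lipschitz allocation map $\rho$ from $\mathbb R^K$ to the probability vectors with entries at least $\pi_{\min}$, and positive Lipschitz functions $w_1,\dots,w_K$ on that set of vectors. Write $s(x;\beta)=(x^\top\beta_a)_{a\le K}$. The rule sets $\pi_t(\cdot\mid x)=\rho(s(x;\hat\beta_{t-1}))$ and

$$
\hat\beta_{t,a}=\Big(\lambda I+\sum_{k\le t}w_{k,a}X_kX_k^\top\Big)^{-1}\sum_{k\le t}w_{k,a}X_kY_k,\qquad w_{k,a}=1_{\{A_k=a\}}\,w_a\big(\pi_k(\cdot\mid X_k)\big).
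$$

**Example 1 (Ridge with Boltzmann exploration).** Take $w_a\equiv1$ and let $\rho$ be a clipped softmax, as in [10].

**Example 2 (Propensity weights).** Take $w_a(\pi)=1/\pi_a$, a power $\pi_a^{-\alpha}$, or the truncated weight $1/\max(\pi_a,\tau)$; see [4, 6].

**Example 3 (Balancing weights [16]).** With two arms, require $\pi_1w_1=\pi_2w_2$. The overlap weights $w_a=1-\pi_a$ are the best-known case.

### 2.2 Challenge

Define the *effective weight* $W_a(s)=\rho_a(s)\,w_a(\rho(s))$, and set

$$
F_a(\beta)=\mathbb E\big[W_a(s(X;\beta))XX^\top\big],\qquad f_a(\beta)=\mathbb E\big[W_a(s(X;\beta))X\mu_a(X)\big].
$$

Any limit of $\hat\beta_t$ solves $\beta_a=F_a(\beta)^{-1}f_a(\beta)$ for all $a$. The right side is bounded and continuous, so Brouwer's theorem always gives a solution. The nonconvergence criterion of [10, Theorem A.3], which assumes that there is none, therefore cannot apply here. We need to understand the dynamics without assuming a contraction.

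## 3 Necessary and Sufficient Conditions for Stability

**The role of the weights.** We start with a heuristic. Take two arms whose allocation depends on $x^\top\Delta$, where $\Delta=\beta_1-\beta_2$. Each $f_a$ is then the gradient of a function $H_a(\Delta)$, which the environment can shape almost freely. If the matrices $F_a$ are nearly constant, the mean dynamics in time $\log t$ are

$$
\dot\Delta=-\Delta+F_1^{-1}\nabla H_1(\Delta)-F_2^{-1}\nabla H_2(\Delta).
$$

Constant effective weights make each $H_a$ linear, so there is no feedback. Proportional effective weights make $F_1$ and $F_2$ proportional, which gives a gradient flow. Two different metrics can be combined into an indefinite one, and gradient flows for an indefinite metric contain all dynamical systems.

The next definition identifies these cases for general $K$. Partition the arms into *blocks*, placing $a$ and $b$ together when $W_a/W_b$ is constant. For a block $B$ and $a\in B$, let

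$$
N_B=N_a=\{\nu\in\mathbb R^K: W_a(s+\tau\nu)=W_a(s)\text{ for all }s\in\mathbb R^K,\ \tau\in\mathbb R\}.
$$

Write $\mathbb R^C$ for the vectors supported on a block $C$.

**Definition 3.1 (Feedback index).** The *feedback graph* has the blocks as vertices. It has $|C|-\dim(N_B\cap\mathbb R^C)$ arrows from $C$ to $B$, including when $C=B$. The *feedback index* $\kappa$ is the largest number of arrows inside one strongly connected component, loops included.

The arrows from $C$ to $B$ count the independent combinations of scores in $C$ that affect the weight of $B$. Thus $\kappa\le1$ means that every cycle is a loop and that no block has two loops.

**Emulation.** Call a smooth vector field $v$ on $\mathbb R^n$ *inward* if $v(q)^\top q<0$ whenever $|q|=1$. An *$\eta$-orbit* is a Lipschitz curve $q(\tau)$, $\tau\ge0$, in the closed unit ball such that $|\dot q-v(q)|\le\eta$ almost everywhere.

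**Definition 3.2.** A rule *emulates* $v$ if, for every $\eta>0$, there are a nonempty open set of finite environments, a linear map $L$ and a constant $c>0$ with the following property. In each of these environments and for each $|q_0|\le1/2$, with positive probability,

$$
\limsup_{t\to\infty}\big|L\hat\beta_t-q(c\log t-\tau_0)\big|\le\eta
$$

for some $\tau_0$ and some $\eta$-orbit with $|q(0)-q_0|\le\eta$. For $q_0=0$, the probability is at least $1-\eta$.

**Main results.** The proofs are in Appendices B.1–B.3.

**Theorem 3.3 (Trichotomy).** *Consider any rule.*

*(i) If $\kappa=0$, then in every environment $\hat\beta_t$ converges almost surely to a deterministic limit.*

*(ii) If $\kappa=1$, then $\hat\beta_t$ converges almost surely in almost every environment. It does so in every environment if the graph has only one loop and the $W_a$ are real analytic. The rule emulates every inward gradient field.*

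*(iii) If $\kappa\ge2$, the rule emulates every inward field, in every dimension.*

**Corollary 3.4.** *A rule is stable in every environment if and only if $\kappa=0$. Its estimates converge almost surely in almost every environment if and only if $\kappa\le1$. If $\kappa\ge2$ and $\eta>0$, there is a nonempty open set of finite environments in which, with probability at least $1-\eta$, neither the estimates nor the policy converge.*

Call a rule *symmetric* if $\rho$ and $w$ commute with relabeling the arms, and $\rho$ is unchanged when a constant is added to all scores.

**Corollary 3.5.** *A symmetric rule has $\kappa=0$ exactly when its effective weights are constant, that is, when it uses inverse-probability weights. It has $\kappa=1$ exactly when $K=2$ and $W_1=W_2$ is nonconstant. Otherwise $\kappa\ge2$.*

**Remark 1.** With any nonconstant symmetric allocation, unweighted ridge regression has $\kappa\ge2$. So does weighting by $\pi_a^{-\alpha}$ for any $\alpha\ne1$, and so does truncation at a level $\tau\le1/K$ that is sometimes active. This is consistent with [10, Proposition 4.4], where the temperature is chosen after the environment.

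**Remark 2 (Action centering).** Centered two-arm algorithms, in the spirit of [9], regress $Y_t$ on $(1_{\{A_t=1\}}-\pi_t(1\mid X_t))X_t$. Their conditional moments have effective weight $\pi(1-\pi)$ and response $\mu_1-\mu_2$, so the one-loop argument of Appendix B.1 applies to them unchanged. They converge in every environment for the allocation $\pi_{\min}+(1-2\pi_{\min})\sigma(x^\top\Delta/\gamma)$, with $\sigma$ logistic, at every temperature $\gamma$. This gradient structure is related to compatible function approximation [26].

**Remark 3 (Scope).** Corollary 3.4 decides when the stability hypothesis of [10] can be guaranteed by design. Its failure does not by itself imply that studentized intervals undercover, and we make no such claim. We do not treat decaying floors or stochastic-gradient updates.

## 4 Exact Universality of LinUCB and Thompson Sampling

Theorem 3.3 does not cover allocations that approach an argmax. For these, with two arms, emulation can be made exact and almost sure. Let $\hat\beta_{t,a}$ be the unweighted ridge estimator, and write

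$$
V_{t,a}=\lambda I+\sum_{k\le t}1_{\{A_k=a\}}X_kX_k^\top,\qquad\hat\Delta_t=\hat\beta_{t,1}-\hat\beta_{t,2},
$$

$$
\pi^\circ(1\mid x;\Delta)=\pi_{\min}+(1-2\pi_{\min})1_{\{x^\top\Delta>0\}}.
$$

**Definition 4.1.** A two-arm policy with floor $\pi_{\min}$ is *asymptotically greedy* if there is a constant $C_0$ such that, for all $t$ and $x\neq0$,

$$
\big|\pi_{t+1}(1\mid x)-\pi^\circ(1\mid x;\hat\Delta_t)\big|\le C_0\exp\bigg(-\frac{|x^\top\hat\Delta_t|}{C_0\big(\|x\|_{V_{t,1}^{-1}}+\|x\|_{V_{t,2}^{-1}}\big)}\bigg).
$$

This includes ε-greedy. It includes clipped LinUCB with any fixed exploration constant, which differs from $\pi^\circ$ only where the estimated gap is within the bonuses. By the Gaussian tail bound, it also includes clipped linear Thompson sampling.

**Theorem 4.2.** *Let $(\varphi_\tau)$ be a smooth flow on a compact manifold $M\subset\mathbb R^n$ without boundary. Let $\pi_{\min}\in(0,1/2)$ and $\eta>0$. There are a constant $c>0$, an embedding $\iota:M\to\{1\}\times\mathbb R^{2n}$, and a two-arm environment with $d=2n+1$, $|X|\le2$ and standard Gaussian noise, such that the following hold.*

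*(i) For some $\beta_1^*,\beta_2^*$ at distance one, $|\mu_a(x)-x^\top\beta_a^*|\le\eta$ for every context. This error is zero outside a set of probability at most $\eta$.*

*(ii) For every asymptotically greedy policy, almost surely there is a point $q_\infty\in M$ such that*

$$
\hat\Delta_t=\iota\big(\varphi_{c\log t}(q_\infty)\big)+O(t^{-1/3}).
$$

*(iii) For every such policy, $V_{t,a}/t$ converges almost surely to a deterministic positive definite matrix.*

**Corollary 4.3.** *If the flow has no fixed point, then these policies are not stable, and almost surely neither $\pi_t$ nor $t^{-1}\sum_{k\le t}\pi_k$ converges. If the flow is minimal, the set of limit points of $\hat\Delta_t$ is almost surely all of $\iota(M)$.*

The proofs are in Appendix B.4. Rotation of a circle gives almost sure perpetual cycling with five features. The suspension of Herman's minimal diffeomorphism [11] gives a limit set on which the flow has positive topological entropy.

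**Remark 4.** Part (iii) is the Lai–Wei stability condition for the design matrix [12]. Under misspecification, it therefore does not imply convergence of the policy. The motion takes place in time $\log t$, the natural scale for running averages. The design becomes ill-conditioned as $\eta\to0$.

## A Additional Technical Details

### A.1 Averaging

Let $\Phi_{t,a}=t^{-1}\sum_{k\le t}w_{k,a}X_kX_k^\top$ and $\phi_{t,a}=t^{-1}\sum_{k\le t}w_{k,a}X_kY_k$. Subtracting the conditional means of the summands and stacking the results leaves $\mathsf M_t/t$, where $\mathsf M_t$ is a martingale whose increments have bounded conditional second moments. Put $\mathfrak m_t=|\mathsf M_t|/t$. Martingale convergence with Kronecker's lemma, orthogonality, and the Hájek–Rényi inequality give, respectively,

$$
\mathfrak m_t=o(t^{-1/3})\ \text{a.s.},\qquad\mathbb E\mathfrak m_t=O(t^{-1/2}),\qquad
\mathbb P\Big(\sup_{t\ge t_0}\frac{|\mathsf M_t-\mathsf M_{t_0}|}{t}>\delta\,\Big|\,\mathcal H_{t_0}\Big)\le\frac{C}{\delta^2t_0}.\tag{1}
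$$

The conditional means are continuous functions of the policy, and those of the Gram terms are uniformly positive definite. This has three consequences.

- Stability forces $\hat\beta_t$ to converge in probability to a constant.
- Almost surely, $\hat\beta_t$ converges whenever $\pi_t$ does.
- If $w\equiv1$, the conditional means are linear in the policy, so convergence of the time-averaged policy suffices.

### A.2 A Lyapunov Lemma

**Lemma A.1.** *Let $(y_t)$ be bounded, with $|y_{t+1}-y_t|\le C/t$. Let $U$ be continuous and take finitely many values on a compact set $\mathcal Z$. Suppose that for each $\delta>0$ there is $c_\delta>0$ such that $U(y_{t+1})\le U(y_t)-c_\delta/t$ for all large $t$ with $\operatorname{dist}(y_t,\mathcal Z)\ge\delta$. Then $\operatorname{dist}(y_t,\mathcal Z)\to0$.*

*Proof.* Since $\sum1/t=\infty$, the distance has lower limit zero. The increments of $U(y_t)$ tend to zero, and they are eventually negative inside any compact interval disjoint from $U(\mathcal Z)$. Such an interval is crossed upward only finitely often, so $U(y_t)$ converges. Each late passage from distance $\delta$ to distance $2\delta$ lowers $U$ by at least $c_\delta\delta/(2C)$. There are therefore finitely many such passages. ∎

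## B Proofs of Main Theorems

### B.1 Proof of Theorem 3.3: Convergence

The maps $F_a$ and $f_a$ are bounded and Lipschitz, and $F_a$ is uniformly positive definite. Define

$$
\bar\beta_{t,a}=\Big(\sum_{k<t}F_a(\hat\beta_k)\Big)^{-1}\sum_{k<t}f_a(\hat\beta_k),\qquad P_{t,a}=\Big(\sum_{k\le t}F_a(\hat\beta_k)\Big)^{-1},\tag{2}
$$

with sums starting at $k=0$. The sequence $\bar\beta_t$ is bounded, and the eigenvalues of $P_{t,a}$ are of exact order $1/t$. By (1), almost surely $\hat\beta_t-\bar\beta_t=O(t^{-1/3})$. Subtracting consecutive terms in (2) then gives

$$
\bar\beta_{t+1,a}=\bar\beta_{t,a}+P_{t,a}\big\{f_a(\bar\beta_t)-F_a(\bar\beta_t)\bar\beta_{t,a}+O(t^{-1/3})\big\}.\tag{3}
$$

Assume $\kappa\le1$. Order the blocks so that the weight of each depends only on its own scores and those of earlier blocks. For an initial union $I$ of blocks, call $(\beta_a)_{a\in I}$ an *equilibrium* if $f_a=F_a\beta_a$ for all $a\in I$. By (2), any limit of $(\hat\beta_{t,a})_{a\in I}$ is an equilibrium.

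*Generic finiteness.* Adding $X^\top b_a$ to the rewards replaces $f_a$ by $f_a+F_ab_a$. The equilibria for $I$ are then the preimages of $(b_a)_{a\in I}$ under the Lipschitz map $\beta\mapsto(\beta_a-F_a^{-1}f_a)_{a\in I}$. By the area formula, the number of preimages in any ball is integrable in $b$. Thus, in almost every environment, every $I$ has finitely many equilibria in each ball.

We now use induction over the blocks. Suppose the estimates of the blocks preceding $B$ converge.

*A block without a loop.* For $a\in B$, the sequences $F_a(\hat\beta_t)$ and $f_a(\hat\beta_t)$ converge, so $\hat\beta_{t,a}$ converges by (2). If the earlier limits are deterministic and are approached at rate $O(t^{-1/3})$, the same holds for $B$. This proves (i).

*A block with one loop.* For some nonzero $\ell\in\mathbb R^B$, we can write $W_a(s)=k_aW(s_<,\ell^\top s)$ for $a\in B$, where $k_a>0$ and $s_<$ contains the earlier scores. Fix a sample path, and let $s_<(x)$ be the limit of those scores. Set

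$$
y_t=\sum_a\ell_a\bar\beta_{t,a},\qquad U(y)=\mathbb E\int_0^{X^\top y}W(s_<(X),\tau)\Big(\tau-\sum_a\ell_a\mu_a(X)\Big)\,d\tau .
$$

The matrix $P_t=k_aP_{t,a}$ is the same for all $a\in B$. Hence (3) becomes

$$
y_{t+1}=y_t-P_t\{\nabla U(y_t)+e_t\},\qquad e_t\to0.
$$

Since $\nabla U$ is locally Lipschitz, there are $c_1,C>0$ such that, for large $t$,

$$
U(y_{t+1})-U(y_t)\le\big(-c_1|\nabla U(y_t)|^2+C|e_t|^2\big)/t.\tag{4}
$$

Given a critical point $y$ of $U$, compute $\beta_a=F_a^{-1}f_a$ for $a\in B$ using the weight $W(s_<(X),X^\top y)$. Then $\sum_a\ell_a\beta_a=y$, so together with the earlier limits we obtain an equilibrium. Distinct critical points give distinct equilibria, and all equilibria lie in a fixed ball. In almost every environment, $U$ therefore has finitely many critical points. Lemma A.1 and $|y_{t+1}-y_t|\to0$ show that $y_t$ converges. By (2), so does each $\hat\beta_{t,a}$ with $a\in B$.

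*The analytic case.* If there is only one loop, the earlier blocks converge at rate $O(t^{-1/3})$, so $e_t=O(t^{-1/3})$. The function $U$ is analytic, because $X$ is bounded and $W$ extends holomorphically to a neighborhood of each compact set.

Put $G_t=|\nabla U(y_t)|+t^{-1/3}$ and $E_t=U(y_t)+C't^{-2/3}$. For $C'$ large, (4) gives $E_t-E_{t+1}\ge c_2G_t^2/t$ eventually. Thus $E_t$ decreases strictly to a limit $U^*$. By Fact D.1, $(E_t-U^*)^\vartheta\le CG_t$ for some $\vartheta\in[1/2,1)$ and all large $t$. Concavity yields

$$
(E_t-U^*)^{1-\vartheta}-(E_{t+1}-U^*)^{1-\vartheta}\ge c_3G_t/t\ge c_4|y_{t+1}-y_t|.
$$

Summing shows that $y_t$ converges, with no genericity assumption. ∎

### B.2 Proof of Theorem 3.3: Emulation

We first describe the vector fields that an environment can produce. Fix $m\ge1$ and *anchor scores* $s^1,\dots,s^m\in\mathbb R^K$. Let $D_a=\operatorname{diag}(W_a(s^1),\dots,W_a(s^m))$. A *network* is a vector field in the variable $z=(z_a)\in(\mathbb R^m)^K$ of the form

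$$
\Gamma_a(z)=D_a^{-1}\sum_{k=1}^Nr_{a,k}\,\omega_k\,W_a\big(\sigma_k+(\omega_k^\top z_b)_{b\le K}\big),\tag{5}
$$

where $r_{a,k}\in\mathbb R$, $\omega_k\in\mathbb R^m$ and $\sigma_k\in\mathbb R^K$. Let $\mathcal N$ be the linear space of locally uniform limits of networks.

**Lemma B.1 (Realization).** *There is a constant $C_*$, depending only on the rule and the anchor scores, with the following property. For $\Gamma\in\mathcal N$, $R\ge1$ and $\delta\in(0,1)$, there are a nonempty open set of finite environments and a linear map $L_0$ such that the statement below holds with positive probability for each $|z_0|\le R$. For $z_0=0$, it holds with probability at least $1-\delta$.*

*There is a locally Lipschitz curve $z(u)$ with $|z(0)-z_0|\le\delta$ which, until it leaves the ball of radius $R+1$, satisfies*

$$
\dot z=(I+E(u))(\Gamma(z)-z)+e(u),\qquad\|E(u)\|\le C_*e^{-u},\quad|e(u)|\le\delta.
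$$

*If it never leaves that ball, then $\limsup_t|L_0\hat\beta_t-z(\log t-u_0)|\le\delta$ for some $u_0$.*

For $\nu\in\mathbb R^K$ and $y\in\mathbb R^m$, write $\nu\otimes y=(\nu_ay)_a$. When $m=2n$, let $J=\operatorname{diag}(I_n,-I_n)$.

**Lemma B.2 (A slow variable).** *Let $\kappa\ge2$ and $m=2n$. There are anchor scores, a vector $\nu$, a linear field $\Lambda\in\mathcal N$ and a linear map $\Pi:(\mathbb R^m)^K\to\mathbb R^m$ such that:*

*(a) $\Pi(\nu\otimes y)=y$, $\Lambda(\nu\otimes y)=\nu\otimes y$ and $\Pi\Lambda=\Pi$. All eigenvalues of $\Lambda-I$ on $\ker\Pi$ have negative real part.*

*(b) For smooth $g$ and $h$, the field $\nabla g+J\nabla h$ is a locally uniform limit of fields $y\mapsto\Pi\Gamma(\nu\otimes y)$, with $\Gamma$ a network.*

*If $\kappa=1$, the same holds for any $m$, with $\nabla g$ alone in (b).*

These lemmas are proved in Appendices C.1 and C.2.

Suppose $\kappa\ge2$, and let $v$ be inward. For $y=(y',y'')\in\mathbb R^n\times\mathbb R^n$, use the coordinates $q=(y'+y'')/\sqrt2$ and $p=(y'-y'')/\sqrt2$. The matrix $J$ exchanges them, so

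$$
\nabla g+J\nabla h=(\nabla_qg+\nabla_ph,\ \nabla_pg+\nabla_qh).\tag{6}
$$

Take $h=p^\top v(q)$ and $g=-C_1|p|^2/2$, with $C_1=1+\sup_{|q|\le1}\|Dv(q)\|$. The field (6) is then

$$
\mathcal V(q,p)=\big(v(q),\ (Dv(q)^\top-C_1I)p\big).
$$

It points strictly into the set $\mathcal R=\{|q|\le1,\ |p|\le1\}$ along both boundary faces.

Choose a network $\Gamma$ with $|\Pi\Gamma(\nu\otimes y)-\mathcal V(y)|\le\eta'$ for $|y|\le3$, and put $R=1+3|\nu|$. Apply Lemma B.1 to $\Lambda+c\Gamma$, with $\delta=c^2$ and $z_0=\nu\otimes y_0$, where $y_0$ has coordinates $(q_0,0)$. Decompose $z=\nu\otimes y+z^\perp$ with $z^\perp\in\ker\Pi$. Implied constants below do not depend on $c$.

As long as $|y|\le3$ and $|z^\perp|\le1$,

$$
\dot z^\perp=(\Lambda-I)z^\perp+O(e^{-u}|z^\perp|)+O(c).
$$

Property (a), variation of constants and Gronwall's inequality give $z^\perp=O(c)$, uniformly in time. Since $\Gamma$ is Lipschitz,

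$$
\dot y=c\,\Pi\Gamma(\nu\otimes y)+O(c^2)+O(ce^{-u}).
$$

Subtract the integral of the last term from $y$, and call the result $\tilde y$. Then $\tilde y-y=O(c)$. In time $\tau=cu$,

$$
|d\tilde y/d\tau-\mathcal V(\tilde y)|\le\eta'+O(c).
$$

Take $\eta'$ small and then $c$ small. The curve $\tilde y$ starts in $\mathcal R$ and cannot leave it, so all the estimates hold forever. Its $q$-coordinate is the required $\eta$-orbit, and $L$ is the $q$-coordinate of $\Pi L_0$.

If $\kappa=1$ and $v=\nabla g$, the same argument applies with $m=n$, $y=q$ and $\mathcal V=v$. ∎

### B.3 Proofs of Corollaries 3.4 and 3.5

If $\kappa=0$, stability follows from Theorem 3.3(i) and continuity of $\rho$.

If $\kappa\ge1$, emulate the gradient field $v(q)=q(1/4-q^2)$ on $\mathbb R$, starting from $q_0=\pm1/2$. For small $\eta$, the sequence $L\hat\beta_t$ eventually stays near $1/2$ with positive probability, and near $-1/2$ with positive probability. It cannot converge in probability to a constant, so the policy is not stable by Appendix A.1.

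If $\kappa\ge2$, emulate an inward planar field with a hyperbolic attracting cycle through the origin. For small $\eta$, every $\eta$-orbit starting near the origin travels around the cycle forever. Then $\hat\beta_t$ does not converge, and neither does $\pi_t$. The open set of environments contains all small linear shifts of one environment, so convergence in almost every environment fails. This proves Corollary 3.4.

For a symmetric rule, the partition into blocks is invariant under all permutations. It therefore consists of one block or of $K$ singletons.

Suppose there is one block. Exchanging $a$ and $b$ shows that the constant $W_a/W_b$ equals its reciprocal, so $W_a=W_b$. The space $N_B^\perp$ is a permutation-invariant subspace of $\mathbf 1^\perp$, and hence is $\{0\}$ or $\mathbf 1^\perp$. Thus $\kappa=0$ if the common weight is constant, and $\kappa=K-1$ otherwise.

Suppose the blocks are singletons. Then $W_1$ is nonconstant. By shift invariance, it depends on some $s_b$ with $b\ne1$. By symmetry, $W_b$ depends on $s_1$, so $\kappa\ge2$. ∎

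### B.4 Proofs of Theorem 4.2 and Corollary 4.3

Choose $c>0$ so small that $\|D\varphi_{-cu}\|\le e^{u/4}$ on $M$ for $u\ge0$. Let $v_M$ generate the flow $(\varphi_{cu})$. Write $\operatorname{pr}$ for the nearest-point projection onto $M$, which is smooth near $M$. The next lemma is proved in Appendix C.3.

**Lemma B.3 (Extension).** *There are a smooth field $v$ on $\mathbb R^n$ and a finite set $\mathcal Z$ of its zeros such that:*

*(a) $v(q)=-q$ outside a compact set, and $v(q)=v_M(\operatorname{pr}q)-(q-\operatorname{pr}q)$ near $M$.*

*(b) Near each point of $\mathcal Z$, there is a smooth real function $y$ with $\nabla y\ne0$ and $v^\top\nabla y=y$.*

*(c) Every bounded sequence with $q_{t+1}=q_t+(v(q_t)+o(1))/(t+1)$ approaches $M$ or converges to a point of $\mathcal Z$.*

**Step 1: the environment.** Put $m=2n$, $d=m+1$ and $v_0(q)=v(q)+q$. In the coordinates $(q,p)$ of (6) on $\mathbb R^m$, define

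$$
g=-C_1\big(\sqrt{1+|p|^2}-1\big),\qquad h=\frac{p^\top v_0(q)}{\sqrt{1+|p|^2}},\qquad C_1=\sup\|Dv_0\|.
$$

Both functions have bounded gradients and vanish at the origin. Multiply them by $\chi(\cdot/R)$, where $\chi$ is smooth, compactly supported and equal to one on the unit ball, and keep the same names. Their gradients remain bounded uniformly in $R\ge1$. We may therefore fix $R$ so that $\mathcal V=\nabla g+J\nabla h$ satisfies $\sup|\mathcal V|\le R/2$. On the ball of radius $R$,

$$
\mathcal V(q,p)=\bigg(v_0(q)+O(|p|^2),\ \frac{(Dv_0(q)^\top-C_1I)p}{\sqrt{1+|p|^2}}\bigg).\tag{7}
$$

Let $\alpha=(1-\pi_{\min})/m+1/(2d)$ and $\alpha'=\pi_{\min}/m+1/(2d)$. Put $D_1=\operatorname{diag}(\alpha I_n,\alpha'I_n)$, $D_2=\operatorname{diag}(\alpha'I_n,\alpha I_n)$, and

$$
h_{1},h_2=\frac{g}{1/\alpha+1/\alpha'}\pm\frac{h}{1/\alpha-1/\alpha'}.
$$

Then $D_1^{-1}\nabla h_1+D_2^{-1}\nabla h_2=\mathcal V$.

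For $\Delta=(b,z)\in\mathbb R\times\mathbb R^m$, set $H_a(\Delta)=|b|\,h_a(z/b)$, with value zero when $b=0$. Since $h_a$ has compact support, $H_a$ is smooth away from the origin. It is also even and homogeneous of degree one. Let $\Omega$ be uniform on the unit sphere of $\mathbb R^d$. Fact D.3 gives continuous even functions $r_a$ such that

$$
H_a(\Delta)=(1/2-\pi_{\min})\,\mathbb E\big[|\Omega^\top\Delta|\,r_a(\Omega)\big].\tag{8}
$$

Let $\beta_1^*=e_0=(1,0)$ and $\beta_2^*=0$. For small $\varepsilon>0$, define the environment as follows.

- With probability $1/(1+\varepsilon)$, the context is uniform on $2m$ *anchors*: the points $(1,\pm\varepsilon e_j)$ for $j\le n$ and $(-1,\pm\varepsilon e_j)$ for $j>n$. Here $\mu_a(X)=X^\top\beta_a^*$.
- Otherwise, $X=\sqrt\varepsilon\,\Omega$ and $\mu_a(X)=X^\top\beta_a^*+\sqrt\varepsilon\,r_a(\Omega)$.

The functions $r_a$ do not depend on $\varepsilon$, so part (i) holds when $\varepsilon$ is small.

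**Step 2: confinement.** Let $T=\operatorname{diag}(1,\varepsilon I_m)$. For any policy with the floor,

$$
\mathbb E[1_{\{A_t=a\}}X_tX_t^\top\mid\mathcal H_{t-1}]\succeq\frac{\pi_{\min}T^2}{m(1+\varepsilon)},\qquad
\big|\mathbb E[1_{\{A_t=a\}}X_t(Y_t-X_t^\top\beta_a^*)\mid\mathcal H_{t-1}]\big|\le\frac{\varepsilon^2\|r_a\|_\infty}{1+\varepsilon}.
$$

By (1), almost surely $\limsup_t|T(\hat\beta_{t,a}-\beta_a^*)|\le m\varepsilon\|r_a\|_\infty/\pi_{\min}$. Fix $\varepsilon$ so that this is less than $1/8$ for both arms.

Eventually $|T(\hat\Delta_t-e_0)|\le1/4$. At each anchor $x$, the score $x^\top\hat\Delta_t$ then has the sign of the first coordinate of $x$ and modulus at least $1/2$. Also $|\hat\Delta_t|\ge3/4$, the smallest eigenvalue of $V_{t,a}$ grows linearly, and each coordinate of $\Omega$ has a bounded density. Definition 4.1 gives a deterministic $C$ such that, almost surely for all large $t$,

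$$
\int\big|\pi_{t+1}(1\mid x)-\pi^\circ(1\mid x;\hat\Delta_t)\big|\,d\mathbb P_X(x)\le Ct^{-1/2}.\tag{9}
$$

For $\Delta$ in this region, the two conditional moments above, computed under $\pi^\circ(\cdot\,;\Delta)$, equal

$$
F_a^\circ=\frac{1}{1+\varepsilon}\operatorname{diag}\Big(\frac12+\frac{\varepsilon^2}{2d},\ \varepsilon^2D_a\Big),\qquad
\bar\psi_a(\Delta)=(-1)^{a+1}\frac{\varepsilon^2}{1+\varepsilon}\nabla H_a(\Delta).
$$

For the first identity, the symmetry $\Omega\mapsto-\Omega$ shows that each arm receives exactly half of $\mathbb E\Omega\Omega^\top=I/d$. For the second, differentiate (8) and use $\mathbb E[\Omega r_a(\Omega)]=0$. The matrix $F_a^\circ$ does not depend on $\Delta$, so

$$
V_{t,a}/t=F_a^\circ+O(t^{-1/2}+\mathfrak m_t).\tag{10}
$$

This proves part (iii).

**Step 3: the mean dynamics.** For $b>0$, define

$$
\mathcal T(b,z)=(F_1^\circ)^{-1}\bar\psi_1-(F_2^\circ)^{-1}\bar\psi_2=\big(\mathcal K(z/b),\ \mathcal V(z/b)\big),
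$$

and put $\mathcal T=0$ otherwise. Here $\mathcal K(z)$ is a constant multiple of $g(z)-z^\top\nabla g(z)$, which is $O(|p|^2)$ on the ball of radius $R$.

Let $\bar\Delta_t=e_0+t^{-1}\sum_{k<t}\mathcal T(\hat\Delta_k)$. By (9) and (10), $\hat\Delta_t-\bar\Delta_t=O(t^{-1/2}+\mathfrak m_t)$. Hence

$$
\bar\Delta_{t+1}-\bar\Delta_t=\big\{e_0-\bar\Delta_t+\mathcal T(\bar\Delta_t)+O(t^{-1/3})\big\}/(t+1).
$$

Write $\bar\Delta_t=(b_t,z_t)$, and let $(q_t,p_t)$ be the coordinates of $z_t$. We have $|z_t|\le R/2$ and eventually $b_t>2/3$, so (7) applies at $z_t/b_t$. The symmetric part of $Dv_0^\top-C_1I$ is negative semidefinite. Therefore

$$
|p_{t+1}|\le\frac{t}{t+1}|p_t|+O(t^{-4/3}),
$$

which gives $p_t=O(t^{-1/3})$. Averaging $\mathcal K$ then gives $b_t=1+O(t^{-2/3})$. Consequently,

$$
q_{t+1}=q_t+\{v(q_t)+O(t^{-1/3})\}/(t+1).\tag{11}
$$

By Lemma B.3(c), $q_t$ approaches $M$ or converges to a point of $\mathcal Z$.

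**Step 4: the points of $\mathcal Z$ are avoided.** Fix $q^\dagger\in\mathcal Z$, let $y$ be as in Lemma B.3(b), and let $\mathcal E=\{q_t\to q^\dagger\}$. Note that $y(q^\dagger)=0$.

Let $S_t=(G_{t,a},\psi_{t,a})_a$, where $G_{t,a}=V_{t,a}/t$ and $\psi_{t,a}=G_{t,a}(\hat\beta_{t,a}-\beta_a^*)$. Then

$$
S_{t+1}-S_t=\frac{Z_{t+1}-S_t}{t+1},\qquad Z_t=\big(1_{\{A_t=a\}}X_tX_t^\top,\ 1_{\{A_t=a\}}X_t(Y_t-X_t^\top\beta_a^*)\big)_a.
$$

On $\mathcal E$, the sequences $\hat\Delta_t$ and $S_t$ have deterministic limits $\Delta^\dagger$ and $S^\dagger=(F_a^\circ,\bar\psi_a(\Delta^\dagger))_a$.

For $S$ near $S^\dagger$, let $(b,q,p)$ be the coordinates of $\Delta(S)=e_0+G_1^{-1}\psi_1-G_2^{-1}\psi_2$, and define $\mathcal Y(S)=y(q/b)$. Extend $\mathcal Y$ to a smooth compactly supported function, and set $y_t=\mathcal Y(S_t)$.

By (9), the conditional mean of $Z_{t+1}-S_t$ is $(F_a^\circ,\bar\psi_a(\hat\Delta_t))_a-S_t$, up to an error of at most $Ct^{-1/2}$. The derivative of $G_a^{-1}\psi_a$ in this direction is

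$$
G_a^{-1}\big(\bar\psi_a-F_a^\circ G_a^{-1}\psi_a\big).
$$

The bracket tends to zero on $\mathcal E$. By (10), replacing the leading factor $G_a^{-1}$ by $(F_a^\circ)^{-1}$ costs $o(t^{-1/2}+\mathfrak m_t)$. After this replacement, the derivative of $\Delta$ is $e_0-\Delta+\mathcal T(\Delta)$. The derivative of $q/b$ is then $v(q/b)/b+O(|p|^2)$, and that of $\mathcal Y$ is $y_t/b+O(|p|^2)$.

At $S_t$, we have $b-1=O(t^{-1/2}+\mathfrak m_t)$ and $|p|^2=O(t^{-2/3})$. Moreover, $y_t\to0$ on $\mathcal E$, and $|Z_t|^2=O(\log t)$ almost surely. Taylor's formula gives, on $\mathcal E$ for large $t$,

$$
y_{t+1}=y_t+\frac{y_t+\xi_{t+1}+e_t}{t+1},\qquad|e_t|\le C_2t^{-1/2}+o(t^{-1/2}+\mathfrak m_t).
$$

Here $C_2$ is deterministic, and $\xi_{t+1}=\nabla\mathcal Y(S_t)\cdot(Z_{t+1}-\mathbb E[Z_{t+1}\mid\mathcal H_t])$. Dividing by $t+2$ and telescoping, we obtain

$$
y_t=-\sum_{k\ge t}a_{t,k}(\xi_{k+1}+e_k),\qquad a_{t,k}=\frac{t+1}{(k+1)(k+2)}.\tag{12}
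$$

These weights satisfy $\sum_ka_{t,k}=1$ and $t\sum_ka_{t,k}^2\to1/3$. By (1), on $\mathcal E$ we have $\sqrt t\sum_ka_{t,k}|e_k|\le C_2+o_p(1)$.

Generate the actions from i.i.d. uniform variables, and add the past uniforms and potential outcomes to the filtration. Let $Z_t^\dagger$ be the statistic that the fixed policy $\pi^\circ(\cdot\,;\Delta^\dagger)$ would produce from the same draws. The variables $\xi_t^\dagger=\nabla\mathcal Y(S^\dagger)\cdot(Z_t^\dagger-\mathbb EZ_t^\dagger)$ are i.i.d. Their variance $\sigma^2$ is positive, because $\nabla_{\psi_1}\mathcal Y(S^\dagger)\ne0$, $F_1^\circ\succ0$, and the rewards contain independent Gaussian noise.

On $\mathcal E$, the conditional variance of the martingale difference $\xi_t-\xi_t^\dagger$ tends to zero. Discard the terms whose conditional variance exceeds an arbitrary $\delta>0$, and apply Chebyshev's inequality to the rest. This shows that $\sqrt t\sum_ka_{t,k}(\xi_{k+1}-\xi_{k+1}^\dagger)=o_p(1)$ on $\mathcal E$.

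Put $\Xi_t=\sqrt t\sum_{k\ge t}a_{t,k}\xi_{k+1}^\dagger$ and $\mathcal B_t=\{|\sqrt t\,y_t+\Xi_t|>C_2+1\}$. By (12), $\mathbb P(\mathcal E\cap\mathcal B_t)\to0$. On the other hand, $\Xi_t$ is independent of $\mathcal H_t$ and converges in law to $N(0,\sigma^2/3)$ by Lindeberg's theorem. Hence $\mathbb P(\mathcal B_t\mid\mathcal H_t)\ge\delta_0>0$ for large $t$, whatever the value of $y_t$. Since $\mathbb P(\mathcal E\mid\mathcal H_t)\to1_{\mathcal E}$ in $L^1$,

$$
\mathbb P(\mathcal E\cap\mathcal B_t)=\mathbb E\big[\mathbb P(\mathcal E\mid\mathcal H_t)1_{\mathcal B_t}\big]+o(1)\ge\delta_0\,\mathbb P(\mathcal E)+o(1).
$$

Thus $\mathbb P(\mathcal E)=0$.

**Step 5: tracking one orbit.** We now know that $q_t$ approaches $M$ almost surely. Interpolate (11) linearly in $u=\log t$, so that $\dot q=v(q)+O(e^{-u/3})$. By Lemma B.3(a), the distance $\varrho$ to $M$ satisfies $\dot\varrho\le-\varrho+O(e^{-u/3})$. Hence $\varrho=O(e^{-u/3})$, and $\tilde q=\operatorname{pr}q$ satisfies $\dot{\tilde q}=v_M(\tilde q)+O(e^{-u/3})$.

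For fixed large $u$, consider the curve $u'\mapsto\varphi_{c(u-u')}(\tilde q(u'))$ on $u'\ge u$. Its speed is $O(e^{(u'-u)/4}e^{-u'/3})$, so its length is $O(e^{-u/3})$. It follows that $q_\infty=\lim_{u'}\varphi_{-cu'}(\tilde q(u'))$ exists, and that $\tilde q(u)=\varphi_{cu}(q_\infty)+O(e^{-u/3})$. Together with Step 3, this proves part (ii) for $\iota(q)=(1,q/\sqrt2,q/\sqrt2)$. ∎

*Proof of Corollary 4.3.* If $\varphi_{c\log t}(q_\infty)$ converges, along a path or in probability to a constant, then its limit is a fixed point. To see this, compare times $t$ and $\lfloor e^{\tau/c}t\rfloor$ for each $\tau>0$. The first claim now follows from Appendix A.1. For the second, the limit set of an orbit is nonempty, compact and invariant, so it equals $M$ when the flow is minimal. Sampling at the times $c\log t$ does not change this set, since their gaps tend to zero. ∎

## C Proofs of Auxiliary Lemmas

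### C.1 Proof of Lemma B.1

After reducing $\delta$, we may assume that $\Gamma$ is a network (5), with distinct pairs $(\sigma_k,\omega_k)$ and $\omega_k\ne0$. We choose a tolerance $\delta'$, then $\varepsilon$, then $t_0$, and finally $\theta$.

*Construction.* Let $d=K+m$, $n_0=K+2m$ and $\beta_a^*=(e_a,0)$. Use the following contexts.

- The points $(e_a,0)$ and $(s^j,\pm e_j)$ each have probability $(1-\varepsilon^3)/n_0$ and mean rewards $x^\top\beta_a^*$.
- The points $(\sigma_k,\omega_k/\varepsilon)$ each have probability $\varepsilon^3/N$ and mean rewards $x^\top\beta_a^*+2Nr_{a,k}/(n_0\varepsilon)$.

The actual environment multiplies the last $m$ coordinates of every context by $\theta>0$. After a linear change of coefficients, this is equivalent to using the contexts above with the penalty matrix $Q=\lambda\operatorname{diag}(I_K,\theta^{-2}I_m)$. We work with this equivalent form.

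Write $\beta_a=\beta_a^*+\varepsilon\zeta_a$, with $\zeta_a=(b_a,z_a)\in\mathbb R^K\times\mathbb R^m$. The map $L_0$ extracts $z$. Put

$$
\bar\psi_a(\beta)=\varepsilon^{-1}\mathbb E\big[W_a(s(X;\beta))X(\mu_a(X)-X^\top\beta_a^*)\big].
$$

Let $\varepsilon\to0$. Uniformly for $|\zeta|\le R+3$, the scores at the common contexts tend to $e_a$ or $s^j$. The scores at the rare contexts tend to $\sigma_k+(\omega_k^\top z_b)_b$, and these contexts contribute only $O(\varepsilon)$ to $F_a$. Thus $F_a$ tends to a positive definite block-diagonal matrix $F_a^\circ$ with lower block $2D_a/n_0$. Direct substitution gives $\bar\psi_a\to(0,\,2D_a\Gamma_a(z)/n_0)$. For small $\varepsilon$, therefore,

$$
\|F_a(\beta)-F_a^\circ\|<\delta',\qquad\big|(F_a^\circ)^{-1}\bar\psi_a(\beta)-(0,\Gamma_a(z))\big|<\delta'\qquad(|\zeta|\le R+3).\tag{13}
$$

*Tracking.* Let $\mathcal S$ be the event that $|\hat\zeta_{t_0}-(0,z_0)|<\delta'$ and $\|\Phi_{t_0,a}-F_a^\circ\|<2\delta'$ for all $a$. For $t\ge t_0$,

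$$
(Q+t\Phi_{t,a})\hat\zeta_{t,a}=(Q+t_0\Phi_{t_0,a})\hat\zeta_{t_0,a}+\sum_{k=t_0}^{t-1}\bar\psi_a(\hat\beta_k)+\text{a martingale}.\tag{14}
$$

Take $t_0$ large. By (1), with conditional probability at least $1-\delta/2$, this martingale and the Gram martingale started at $t_0$ stay below $\delta't$ forever. The bound does not depend on $\theta$. Work on this event and on $\mathcal S$.

Define $\bar\zeta_t$ by (14), replacing both matrices $\Phi$ by $F_a^\circ$ and dropping the martingale. If $|\hat\zeta_k|\le R+3$ for $t_0\le k<t$, then $\|\Phi_{t,a}-F_a^\circ\|\le3\delta'$. Subtracting the two equations gives

$$
|\hat\zeta_t-\bar\zeta_t|\le C\delta'(1+|\bar\zeta_t|),
$$

and (13) gives $|\bar b_t|\le C\delta'$. Here $C$ does not depend on $\delta'$, $\varepsilon$, $t_0$ or $\theta$. For small $\delta'$, induction shows that these bounds hold as long as $|\bar z_t|\le R+1$.

The lower blocks of $Q$ and $F_a^\circ$ are diagonal. With $k_{aj}=\lambda n_0/(2W_a(s^j))$, coordinate $(a,j)$ therefore obeys

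$$
\bar z_{t+1,aj}-\bar z_{t,aj}=\frac{\Gamma_{aj}(\bar z_t)-\bar z_{t,aj}+O(\delta')}{t+1+k_{aj}\theta^{-2}}.
$$

Interpolate linearly in $u=\log\{(t+\theta^{-2})/(t_0+\theta^{-2})\}$. The ratio $(t+\theta^{-2})/(t+k_{aj}\theta^{-2})$ differs from one by at most $C_*e^{-u}$, where $C_*$ depends only on the $k_{aj}$. The other errors are $O(\delta'+1/t_0)$. For small $\delta'$ and large $t_0$, this is the required curve.

*The event $\mathcal S$ has positive probability.* Let $\beta^\circ=\beta^*+\varepsilon(0,z_0)$. Consider a history that first assigns to each arm $a$ a basis of contexts $x_k$. Each weight is known before the corresponding reward. We can therefore choose the rewards successively so that

$$
\sum_kw_{k,a}x_k(y_k-x_k^\top\beta_a^\circ)=Q\beta_a^\circ\quad\text{for every }a,
$$

which gives $\hat\beta=\beta^\circ$.

Continue with rewards equal to their predictions, so that $\hat\beta$ stays fixed. Give each pair $(x,a)$ the limiting frequency $\mathbb P(X=x)\rho_a(s(x;\beta^\circ))$. Along this history $\Phi_{t,a}\to F_a(\beta^\circ)$, so $\mathcal S$ holds for large $t_0$. It continues to hold under small changes of the rewards. The floor and the Gaussian noise give $\mathbb P(\mathcal S)>0$. This argument works for every $\theta$ and all sufficiently large $t_0$.

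*It has high probability when $z_0=0$.* First consider the limit $\theta=0$, in which $\hat z_t\equiv0$. Under any policy, the conditional mean of the Gram matrix of the first $K$ coordinates is bounded below. Their mean residual moment comes only from the rare contexts and is $O(\varepsilon^2)$. By (1), almost surely $\limsup_t|\hat b_t|\le C\varepsilon$, which is less than $\delta'$ for small $\varepsilon$. Then (13) gives $\mathbb P(\mathcal S)>1-\delta/2$ for large $t_0$.

Fix such a $t_0$. The law of the first $t_0$ rounds and estimates is weakly continuous as $\theta\downarrow0$, and $\mathcal S$ is defined by strict inequalities. The same bound therefore holds for some $\theta>0$.

Finally, the inequalities (13), the martingale estimate and the last probability bound persist under small perturbations of the environment. ∎

### C.2 Proof of Lemma B.2

Write $\ell z=\sum_b\ell_bz_b$. We first establish two facts about fields whose only nonzero component is the $a$-th.

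**Claim 1.** *If $\ell\in N_a^\perp$ and $S$ is symmetric, the field with component $D_a^{-1}S\,\ell z$ lies in $\mathcal N$.*

Fix $\omega$. Consider the functions $f$ for which $D_a^{-1}\omega f((\omega^\top z_b)_b)$ gives a field in $\mathcal N$. They form a linear space that is closed under locally uniform limits and contains $W_a(\sigma+\tau\,\cdot)$ for all $\sigma$ and $\tau\ne0$. It therefore contains the same functions with $W_a$ replaced by a mollification $\widetilde W$. Taking difference quotients in $\tau$, it contains $s\mapsto\nabla\widetilde W(\sigma)^\top s$.

A vector orthogonal to all these gradients belongs to $N_a$, so their span contains $N_a^\perp$. This proves the claim for $S=\omega\omega^\top$, and such matrices span the symmetric matrices.

**Claim 2.** *If $\nu\notin N_a$ and $h$ is smooth, then $D_a^{-1}\nabla h(y)$ is a locally uniform limit of components $\Gamma_a(\nu\otimes y)$ of networks.*

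Polynomials are dense in $C^1$ on balls, and each polynomial is a sum of terms $P(\omega^\top y)$. It therefore suffices to approximate $\omega P'(\omega^\top y)$. For some $\sigma$, the function $\tau\mapsto W_a(\sigma+\tau\nu)$ is continuous, bounded and nonconstant, so it is not a polynomial. By Fact D.2, $P'(\omega^\top y)$ is approximated by linear combinations of $W_a(\sigma+\tau_1\nu+\tau_2(\omega^\top y)\nu)$ with $\tau_2\ne0$. Multiplying by $\omega$ gives terms of the form (5).

If $\kappa\geq2$, the graph has either a block with two loops or a cycle through at least two blocks.

**Case 1: a block $B$ has at least two loops.** Take all anchor scores equal, so that each $D_a$ is scalar. The function $D_a^{-1}W_a$ is the same for all $a\in B$. Any component supplied by the claims can thus be applied along any direction in $\mathbb R^B$.

Choose $\ell,\ell'\in N_B^\perp$ and $\nu,\nu'\in\mathbb R^B$ with $\ell^\top\nu=\ell'^\top\nu'=1$ and $\ell^\top\nu'=\ell'^\top\nu=0$. Set

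$$
\Pi z=\ell z+J\ell'z,\qquad\Lambda z=\nu\otimes\Pi z.
$$

Claim 1 gives $\Lambda\in\mathcal N$, and (a) holds because $\Lambda$ vanishes on $\ker\Pi$. Claim 2 gives networks with $\Gamma(\nu\otimes y)$ close to $\nu\otimes\nabla g(y)+\nu'\otimes\nabla h(y)$. Applying $\Pi$ proves (b).

If $\kappa=1$, use the same construction at a block with one loop, omitting $\ell'$ and $\nu'$.

**Case 2: a cycle passes through at least two blocks.** Take a shortest such cycle, and call its length $l$. It has no chords other than loops. Choose one arm from each of its blocks, relabeled $1,\dots,l$, so that $W_i$ depends on $s_{i+1}$, with indices modulo $l$. Then $W_i$ does not depend on $s_j$ for $j\le l$ outside $\{i,i+1\}$.

Choose $\ell^i\in N_i^\perp$ with $\ell^i_{i+1}=1$. Let $A$ be the $K\times K$ matrix with rows $k_i\ell^i$ for $i\le l$ and all other rows zero. We choose nonzero $k_i$ so that $1$ is a simple eigenvalue of $A$ and all other eigenvalues have real part less than one.

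- If every $\ell^i_i$ is zero, take $k_i=1$. The leading $l\times l$ block is then a cyclic permutation matrix.
- Otherwise, say $\ell^1_1\ne0$. Take $k_1=1/\ell^1_1$ and the other $k_i$ small. There is a simple real eigenvalue near one, and the rest are near zero. Divide $A$ by this eigenvalue.

Let $\nu$ and $\nu^*$ be right and left eigenvectors for the eigenvalue one, with $\nu^{*\top}\nu=1$. The vector $\nu$ vanishes outside the cycle, and

$$
(1-A_{ii})\nu_i=A_{i,i+1}\nu_{i+1},\qquad(1-A_{i+1,i+1})\nu^*_{i+1}=A_{i,i+1}\nu_i^*.
$$

A zero entry would propagate around the cycle and contradict $\nu^{*\top}\nu=1$. So $\nu_i\nu_i^*\ne0$ for all $i\le l$. Since $k_i(\ell^i)^\top\nu=\nu_i$, we also have $\nu\notin N_i$.

Set $(\Lambda z)_a=\sum_bA_{ab}z_b$ and $\Pi z=\sum_a\nu_a^*z_a$. Claim 1 with $S=k_aD_a$ gives $\Lambda\in\mathcal N$, and (a) follows from the spectrum of $A$.

Arms 1 and 2 lie in different blocks, so $W_1/W_2$ takes different values at two score vectors. Use one of them for the first $n$ anchor scores and the other for the last $n$. The span of $D_1^{-1}$ and $D_2^{-1}$ then contains both $I$ and $J$. Hence

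$$
\nu_1^*D_1^{-1}\nabla h_1+\nu_2^*D_2^{-1}\nabla h_2=\nabla g+J\nabla h
$$

for suitable linear combinations $h_1,h_2$ of $g$ and $h$. Claim 2 now gives (b). ∎

### C.3 Proof of Lemma B.3

Let $\mathcal O=\{q:\operatorname{dist}(q,M)\le r\}$ be a small tubular neighborhood of $M$. Let $\mathcal B$ be a closed ball about the origin, of radius $r'$, whose interior contains $\mathcal O$. Then $\mathcal W=\mathcal B\setminus\operatorname{int}\mathcal O$ is a cobordism from $\partial\mathcal O$ to $\partial\mathcal B$. Since $\mathcal B$ is connected, every component of $\mathcal W$ meets $\partial\mathcal O$.

Take $f$ and $v$ on $\mathcal W$ from Fact D.4, and let $\mathcal Z$ be the set of critical points of $f$. Each has an expanding coordinate, which serves as the function $y$ in (b).

The field $v$ points strictly into $\mathcal O$ along $\partial\mathcal O$, and strictly into $\mathcal B$ along $\partial\mathcal B$. Using a partition of unity, extend it so that (a) holds, $\operatorname{dist}(q,M)$ strictly decreases on $\mathcal O\setminus M$, and $|q|$ strictly decreases outside $\mathcal B$. This is possible because both conditions are convex in $v$ and are satisfied by the formulas in (a).

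Define $U=\operatorname{dist}(q,M)/r-1$ on $\mathcal O$, $U=f$ on $\mathcal W$, and $U=|q|/r'$ outside $\mathcal B$. This function is locally Lipschitz and takes finitely many values on $M\cup\mathcal Z$. Near any other point, it is pieced together from at most two smooth functions, each with negative derivative along $v$. Integrating along the segment from $q_t$ to $q_{t+1}$ verifies the hypothesis of Lemma A.1. Thus $q_t$ approaches $M\cup\mathcal Z$. Since its steps tend to zero, (c) follows. ∎

## D Additional Technical Lemmas

**Fact D.1 (Łojasiewicz [18]).** Let $U$ be real analytic near a compact set, and let $U^*\in\mathbb R$. There are $\vartheta\in[1/2,1)$ and $C,\delta>0$ such that $|U-U^*|^\vartheta\le C|\nabla U|$ at all points of the set where $|U-U^*|<\delta$. This is the local gradient inequality, made uniform by compactness.

**Fact D.2 (Leshno, Lin, Pinkus and Schocken [15]).** If $W:\mathbb R\to\mathbb R$ is continuous and not a polynomial, the functions $W(\tau_1+\tau_2\,\cdot)$ span a dense subspace of $C(\mathbb R)$ under locally uniform convergence. By continuity, one may require $\tau_2\ne0$.

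**Fact D.3 (Cosine transform [23, Section 3.5]).** Every smooth even function on the unit sphere has the form $u\mapsto\mathbb E[|\Omega^\top u|\,r(\Omega)]$, with $r$ continuous and even.

**Fact D.4 (Milnor [19, Theorems 2.5 and 8.1, Lemma 3.2]).** Let $\mathcal W$ be a compact cobordism in which every component meets the incoming boundary. There is a Morse function $f:\mathcal W\to[0,1]$, equal to zero on the incoming boundary and one on the outgoing boundary, whose critical points are interior and have positive index. There is also a smooth field $v$ with $v^\top\nabla f<0$ off the critical points. Near each critical point, $v(y',y'')=(y',-y'')$ in suitable coordinates, where the dimension of $y'$ is the index.
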